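# A wide neighborhood algorithm for semidefinite optimization with arbitrary block structure in current matrix multiplication time

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider semidefinite optimization problems with blocks of arbitrary orders $k_1,\dots,k_p$. Put $N=\sum_jk_j^2$ and $k=\max_jk_j$. We give a randomized wide neighborhood algorithm that, from a strictly feasible primal–dual point, solves such a problem with $O(L)$ Newton matrices, where $L$ is logarithmic in the accuracy and in the centrality of the starting point. All costs are expected numbers of exact real operations. With the present bounds on the exponents of matrix multiplication, the work between two Newton matrices is $N^{2+o(1)}k^{1/3}$. The total is therefore $(N^{\omega}+N^{13/6})N^{o(1)}L\le N^{9/4+o(1)}L$ for every block structure. For one block of order $n$, the work outside the Newton matrices falls from $n^{9/2}$ to $n^{13/3+o(1)}$ per halving of the duality gap. If the constraints have at most $N^{9/8}$ nonzero entries, the total is $N^{2.225+o(1)}L$, which is below the best known cost of one dense inversion of order $N$.

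**Keywords** Semidefinite optimization · Interior-point methods · Wide neighborhood · Matrix multiplication time

**Mathematics Subject Classification** 90C51 · 90C22 · 68W20

## 1 Introduction

Wide neighborhoods were introduced so that interior-point methods (IPMs) could make much progress with each Newton matrix. Ai (2004) and Ai and Zhang (2005) showed that they admit the $O(\sqrt nL)$ iteration bound of short-step methods. Li and Terlaky (2010) and Pirhaji et al. (2015) gave algorithms with this bound for semidefinite optimization (SDO). In the last of these, the target of a step only has to lie in a neighborhood of the central path. All of these bounds still allow $\sqrt n$ Newton matrices for each halving of the duality gap. We use the freedom in the target to bring the cost of a halving down to the cost of inverting one dense matrix whose order is the number of variables.

Let $\omega$ be the exponent of matrix multiplication. Let $\alpha$ be the dual exponent, so that a $q\times q$ matrix can be multiplied by a $q\times q^\alpha$ matrix in $q^{2+o(1)}$ operations. Williams et al. (2024) proved $\omega<2.372$ and $\alpha>0.32$. Recent preprints give
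$$\omega\le 9/4,\qquad \alpha\ge 1/2; \tag{1}$$
see OpenAI (2026) and the bounds collected by Song and Zhang (2026, Fact 2.1).

Earlier work covers the two extreme block structures. We omit logarithmic factors when quoting it.

- **Blocks of bounded order.** Cohen et al. (2021) solved linear programs in current matrix multiplication time, and Lee et al. (2019) treated blocks of bounded dimension. The preprint arXiv:2612.24403 obtains $N^{\omega+o(1)}$ for linear programs for every value of $\omega$.
- **One block of order $n$, with $m$ constraints.** Following Jiang et al. (2020), Huang et al. (2022) obtained $\sqrt n(m^2+n^4)+m^\omega+n^{2\omega}$. Song and Zhang (2026) improved many regimes with $m\ll n^2$. For $m=\Theta(n^2)$ their bound is also $n^{9/2}$. This is the cost of $\sqrt n$ dense matrix–vector products of order $n^2$, so faster inversion alone would not lower it.

Between the extremes, $\sqrt n$ such products cost $N^{5/2}/\sqrt k$ when all blocks have order $k$. We know of no earlier algorithm that reaches current matrix multiplication time for blocks of intermediate or mixed orders.

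Our main result, Theorem 4.1, holds for all block structures. It assumes a strictly feasible starting point and exact real arithmetic. Each halving of the gap takes one Newton projector and an expected
$$N^{2+o(1)}\big(k^{\gamma}+k^{\omega-2}\big),\qquad \gamma=\max\{1/3,\ (1-\alpha)/2\},$$
further operations. Under (1) this is $N^{2+o(1)}k^{1/3}\le N^{13/6+o(1)}$. For a single block, it equals the cost of $n^{1/3+o(1)}$ dense products rather than $\sqrt n$. One consequence of the theorem and (1) is an $n^{4.45+o(1)}\log(n/\varepsilon)$ bound for the Lovász theta number of a graph on $n$ vertices, where the bounds above give $n^{4.5}$ on dense graphs. We claim nothing new for linear programs, or for one dense block with $m\ll n^2$.

The algorithm freezes the scaling and returns to the wide neighborhood by solving a matrix game. Several of its ingredients are known.

- For linear programs, arXiv:2612.24403 already combines one inversion with coordinate mirror descent.
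- Our game iteration is stochastic mirror-prox (Juditsky et al. 2011). Its entry sampling and its snapshots come from Carmon et al. (2020). Coupling the iterate to a snapshot is related to Alacaoglu and Malitsky (2022).
- Song and Zhang (2026) combine occasional exact passes, low-rank corrections and sampled entries inside a short-step method.

The new ingredient concerns large blocks, where the iterate can be of low rank and have many large entries. We measure the motion of the *square root* of the iterate. Averaging the exponent with that of the snapshot lowers a potential by the square of this distance, so snapshots are rare. Between snapshots, the part of the motion that is linear in the displacement has a short expansion that uses a few eigenvectors of the snapshot. The remaining part is quadratic in the displacement, and this yields the exponent $1/3$.

Section 2 introduces the problem and the neighborhoods. Section 3 describes the algorithm, and Sect. 3.1 contains the technical lemmas. Section 4 proves the complexity bounds, and Sect. 5 lists what remains open.

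We use the following notation. A *block space* is $\mathbb E=S^{k_1}\times\dots\times S^{k_p}$, viewed as a space of block-diagonal symmetric matrices, with $n=\sum k_j$, $N=\sum k_j^2$ and $k=\max k_j$. Besides the usual trace $\mathrm{Tr}$, we use
$$\mathrm{tr}\,X=\sum_jk_j\,\mathrm{Tr}\,X_j,\qquad \langle X,Y\rangle=\mathrm{tr}(XY),\qquad\text{so that}\quad \mathrm{tr}\,I=N .$$
This is the usual trace of the matrix in which block $j$ is repeated $k_j$ times. The trace, Frobenius and spectral norms of that matrix are written $\|X\|_1\ge\|X\|_2\ge\|X\|_\infty$. The unweighted Frobenius norm is $\|\cdot\|_F$. Adjoints, projectors and operator norms refer to $\langle\cdot,\cdot\rangle$.

The standard orthonormal basis $\mathcal B$ of $\mathbb E$ consists, in block $j$, of the matrices $e_ae_a^T/\sqrt{k_j}$ and $(e_ae_b^T+e_be_a^T)/\sqrt{2k_j}$ for $a<b$. Their squares sum to $\frac{k_j+1}{2k_j}I$. Hence
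$$|\mathcal B|\le N,\qquad \sum_{f\in\mathcal B}f^2\preceq I. \tag{2}$$

Real arithmetic, comparisons, square roots and uniform random numbers have unit cost. As is customary for the Nesterov–Todd scaling, a spectral decomposition of order $q$ counts as $O(q^3)$ operations. The symbol $\tilde O$ hides powers of $\log N$.

## 2 Interior-point methods for SDO problems

We consider the pair
$$\min\{\mathrm{Tr}(CX):\ \mathrm{Tr}(A_iX)=b_i,\ i=1,\dots,m,\ X\succeq0\},$$
$$\max\Big\{b^Ty:\ \sum_iy_iA_i+S=C,\ S\succeq0\Big\},$$
where all matrices lie in $\mathbb E$ and the $A_i$ are linearly independent. A feasible point $(X^0,y^0,S^0)$ with $X^0,S^0\succ0$ is given. For an accuracy $\varepsilon>0$, put
$$L=\log_2\frac{2\,\mathrm{Tr}(X^0S^0)}{\min\{\varepsilon,\ \lambda_{\min}(X^0S^0)\}}. \tag{3}$$
For a start in the neighborhood $\mathcal N(\tau,\beta)$ of Pirhaji et al. (2015), the ratio $\mathrm{Tr}(X^0S^0)/\lambda_{\min}(X^0S^0)$ is at most $n/((1-\beta)\tau)$.

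From now on we divide block $j$ of $C$, of each $A_i$ and of $S$ by $k_j$. This replaces $\mathrm{Tr}$ by $\mathrm{tr}$ in both problems and does not change the duality gap, which is now $\langle X,S\rangle$. We omit $y$, which is determined by $S$.

For each $\mu>0$, minimizing $\langle C,X\rangle-\mu\sum_jk_j\ln\det X_j$ gives a feasible pair with $XS=\mu I$. We use two sets of strictly feasible pairs:
$$\mathcal N(\mu)=\{(X,S):\ \lambda_{\min}(XS)\ge\mu/2,\ \langle X,S\rangle\le2N\mu\},$$
$$\mathcal N^+(\mu)=\{(X,S):\ \lambda_{\min}(XS)\ge\mu/4,\ \langle X,S\rangle\le4N\mu\}.$$
Clearly $\mathcal N(\mu)\subseteq\mathcal N^+(\mu/2)$. For blocks of equal order, $\mathcal N(\mu)$ lies in the classical wide neighborhood $\mathcal N^-_\infty(1/4)$.

Let $(X,S)\in\mathcal N^+(\mu)$, and let $W\succ0$ satisfy $WSW=X$ (Nesterov and Todd 1998). Scale primal matrices by $X\mapsto W^{-1/2}XW^{-1/2}/\sqrt\mu$ and dual slacks by $S\mapsto W^{1/2}SW^{1/2}/\sqrt\mu$. The current $X$ and $S$ both become one matrix $V$, and $V^2$ is similar to $XS/\mu$. Thus
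$$V\succeq\tfrac12I,\qquad\|V\|_2^2\le4N. \tag{4}$$
With $\hat{\mathcal A}U=(\langle W^{1/2}A_iW^{1/2},U\rangle)_{i=1}^m$, the *Newton projector* is
$$\Pi=\mathrm{Id}-\hat{\mathcal A}^*(\hat{\mathcal A}\hat{\mathcal A}^*)^{-1}\hat{\mathcal A}. \tag{5}$$
We store it as an explicit matrix in the basis $\mathcal B$.

## 3 Search directions and algorithm

For $z\in\mathbb E$, the full Newton step with scaled right-hand side $z-2V$ leads to
$$X(z)=V+\Pi(z-2V),\qquad S(z)=V+(\mathrm{Id}-\Pi)(z-2V).$$
This pair satisfies the scaled linear constraints. By orthogonality of the two directions,
$$\langle X(z),S(z)\rangle=\langle V,z\rangle-\|V\|_2^2. \tag{6}$$

We search for a good $z$ instead of prescribing it by a formula. Let $\mathbb E_2$ be the block space with orders $2k_1,\dots,2k_p,1$. Define the affine map $\mathcal G:\mathbb E\to\mathbb E_2$ by
$$\mathcal G(z)=\left(\begin{pmatrix}X(z)_j&I\\ I&S(z)_j\end{pmatrix}_{j=1,\dots,p},\ \ \frac{N+\|V\|_2^2-\langle V,z\rangle}{N}\right).$$
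Since the neighborhood is wide, it will suffice to satisfy $\mathcal G(z)\succeq0$ up to a constant error in the smallest eigenvalue.

Let $\mathbb E_1=\mathbb E\times S^1$. For $P=(z,t)\in\mathbb E_1$ and $Q\in\mathbb E_2$, define the linear maps
$$BP=\mathcal G(z)-\mathcal G(0)+\frac{\mathrm{tr}\,P}{10N}\Big(\mathcal G(0)+\frac1{20}I\Big),\qquad M(P,Q)=\frac14(-B^*Q,\ BP). \tag{7}$$
The operator $M$ is skew-adjoint on the block space $\mathbb E_1\times\mathbb E_2$. The parameters $N$ and $k$ of this space are $5N+2$ and $2k$.

**The centering step at level $\mu$**

- **Input:** $(X,S)\in\mathcal N^+(\mu)$.
- **step 1:** Compute $V$, $\Pi$ and $M$.
- **step 2:** Use the game algorithm below to find $(P,Q)\succeq0$ with $\mathrm{tr}\,P+\mathrm{tr}\,Q=5N+2$ and $M(P,Q)\succeq-\frac1{800}I$.
- **step 3:** Put $(z,t)=10N\,P/\mathrm{tr}\,P$ and $z^+=\frac34z+\frac12V$. Return $(X(z^+),S(z^+))$ with the scaling undone.

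**The wide neighborhood algorithm**

- **Input:** $\varepsilon>0$ and $(X^0,S^0)$. Write $D=(X^0)^{-1}$ and $\lambda_0=\lambda_{\min}(X^0S^0)$.
- **step 0:** Set $\mu=\theta=\langle X^0,S^0\rangle/N$ and $(X,S)=(X^0,S^0+\theta D)$.
- **step 1:** While $\theta>\lambda_0/(16N)$, halve $\theta$, replace $S$ by $(S+S^0)/2$, and take a centering step at level $\mu$ for the cost matrix $C+\theta D$.
- **step 2:** Replace $S$ by $S-\theta D$.
- **step 3:** Take a centering step at level $\mu$. If $\langle X,S\rangle\le\varepsilon$, stop. Otherwise halve $\mu$ and repeat step 3.

It remains to describe the game algorithm. From here through Lemma 4.1, $\mathbb E$ is any block space with parameters $N$ and $k$. The operator $M$ is skew-adjoint on $\mathbb E$, is given explicitly in the basis $\mathcal B$, and satisfies $\|M\|\le1$. The number $\delta\in(0,1)$ is fixed. We seek $Z\succeq0$ with $\mathrm{tr}\,Z=N$ and $MZ\succeq-\delta I$. Put
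$$h=\frac1{4N},\quad J=\Big\lceil\frac{8N(3\ln N+5)}{\delta}\Big\rceil,\quad \rho=\min\Big\{\alpha,\frac13\Big\},\quad\gamma=\frac{1-\rho}2,\quad F=k^\gamma,$$
and
$$\Phi(\Theta)=N\ln\mathrm{tr}\,e^\Theta,\qquad Z^\circ(\Theta)=\nabla\Phi(\Theta)=\frac{Ne^\Theta}{\mathrm{tr}\,e^\Theta},\qquad R^\circ(\Theta)=Z^\circ(\Theta)^{1/2}.$$
The algorithm uses the approximation $R(\Theta)$ of $R^\circ(\Theta)$ from Lemma 3.2, and $Z(\Theta)=R(\Theta)^2$. Snapshots and estimates are defined in Sect. 3.1.

**The game algorithm**

- **step 0:** Set $\Theta=\Gamma=0$ and take a snapshot at $\Gamma$. Then perform steps 1–3 a total of $J$ times.
- **step 1:** If $\|R(\Theta)-R(\Gamma)\|_2^2>N/F$, replace both $\Theta$ and $\Gamma$ by $(\Theta+\Gamma)/2$ and take a new snapshot at $\Gamma$.
- **step 2:** Draw an estimate $G$ of $-MZ(\Theta)$, and put $\Theta'=\Theta+hG$.
- **step 3:** Draw an estimate $G'$ of $-MZ(\Theta')$, and replace $\Theta$ by $\Theta+hG'$.
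- **step 4:** Let $\bar Z$ be the mean of the $J$ matrices $Z(\Theta')$. If $M\bar Z\succeq-\delta I$, return $\bar Z$. Otherwise restart from step 0.

**Remark 1** The output is verified in step 4. Randomness therefore affects only the running time.

### 3.1 Technical results

**Lemma 3.1** *For all $\Theta,\Theta',E\in\mathbb E$,*

(i) $\Phi(\Theta+E)\le\Phi(\Theta)+\langle Z^\circ(\Theta),E\rangle+\frac N2\|E\|_\infty^2$,

(ii) $\Phi(\Theta')\le\Phi(\Theta)+\langle Z^\circ(\Theta'),\Theta'-\Theta\rangle-\frac1{2N}\|Z^\circ(\Theta')-Z^\circ(\Theta)\|_1^2$,

(iii) $2\Phi\big(\frac{\Theta+\Theta'}2\big)\le\Phi(\Theta)+\Phi(\Theta')-\|R^\circ(\Theta)-R^\circ(\Theta')\|_2^2$.

*Proof* The function $\ln\mathrm{Tr}\exp$ is convex, and its second derivative in a direction $E$ is at most $\|E\|_\infty^2$ (Nesterov 2007). Applied to the matrix with repeated blocks, this gives (i).

The convex function $\Phi-\langle Z^\circ(\Theta'),\cdot\rangle$ is minimized at $\Theta'$. Bound its value at $\Theta+E$ by (i), and minimize over $E$. This gives (ii).

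Both sides of (iii) change by the same amount when multiples of $I$ are added to $\Theta$ and $\Theta'$. We may thus assume $\mathrm{tr}\,e^\Theta=\mathrm{tr}\,e^{\Theta'}=1$. The Golden–Thompson inequality gives
$$\mathrm{tr}\,e^{(\Theta+\Theta')/2}\le\mathrm{tr}\big(e^{\Theta/2}e^{\Theta'/2}\big)=1-\frac{\|R^\circ(\Theta)-R^\circ(\Theta')\|_2^2}{2N}.$$
Now (iii) follows from $\ln(1-x)\le-x$. □

**Lemma 3.2** *If $\|\Theta\|_\infty\le J^{O(1)}$, then $N^{1+o(1)}k^{\omega-2}$ operations produce $R(\Theta)\succ0$ and $Z(\Theta)=R(\Theta)^2$ with*
$$\|R(\Theta)\|_2^2=N,\qquad\|R(\Theta)-R^\circ(\Theta)\|_2\le\frac1J,\qquad\|Z(\Theta)-Z^\circ(\Theta)\|_1\le\xi:=\frac{2\sqrt N}J .$$

*Proof* Compute $H=(I+2^{-s-1}\Theta)^{2^s}$ by $s$ blockwise squarings, and put $R=\sqrt N\,H/\|H\|_2$. An eigenvalue $\lambda$ of $\Theta$ corresponds to the eigenvalue $e^{\lambda/2}(1+O(\lambda^22^{-s}))$ of $H$. Hence $s=O(\log J)$ suffices for the second claim. Each squaring costs $\sum_jk_j^{\omega+o(1)}\le N^{1+o(1)}k^{\omega-2}$. The last claim follows from $Z-Z^\circ=R(R-R^\circ)+(R-R^\circ)R^\circ$ and Hölder's inequality. □

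We now define a snapshot at $\Gamma$. In block $j$, take orthonormal eigenvectors of $R(\Gamma)_j$ for its $r_j=\lceil k_j^\rho\rceil$ largest eigenvalues. The *atoms* of block $j$ are the matrices
$$T(u,b)=\frac{ue_b^T+e_bu^T}{2\sqrt{k_j}},\qquad b=1,\dots,k_j,$$
where $u$ is a standard unit vector or one of these eigenvectors. There are at most $2N$ atoms, and each has $\|T\|_2\le1$.

A *snapshot* stores $MZ(\Gamma)$. For each atom $T$, it also stores the coordinates $(MT)_f$, $f\in\mathcal B$, and the cumulative sums of the probability distribution $\pi_T$ on $\mathcal B$ that is proportional to $(MT)_f^2+1/N$.

**Lemma 3.3** *A snapshot costs $N^{2+o(1)}$ operations.*

*Proof* The images of the atoms $T(e_a,b)$ are multiples of columns of $M$. For an eigenvector $u$ we have
$$(MT(u,b))_f=\sum_a u_a\,(MT(e_a,b))_f .$$
For fixed $f$ and $j$, these numbers form the product of a $k_j\times k_j$ matrix and a $k_j\times r_j$ matrix. As $\rho\le\alpha$, this product costs $k_j^{2+o(1)}$. Summing over $f$ and $j$ gives $N^{2+o(1)}$. The spectral decompositions cost $O(Nk)$, and everything else costs $O(N^2)$. □

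An *expansion* of $\Delta\in\mathbb E$ is an identity $\Delta=\sum_Tc_TT$ over the atoms. Its *length* is $\sum_T|c_T|$.

**Lemma 3.4** *Given a snapshot and an expansion of $\Delta$ of length $\Lambda$, one can draw, in $\tilde O(\Lambda^2/N+N)$ operations, a matrix $\bar K$ with*
$$\mathrm E\bar K=M\Delta,\qquad \mathrm E\|h(\bar K-M\Delta)\|_\infty^2\le\frac1J,\qquad\|\bar K\|_\infty\le\Lambda\sqrt N .$$

*Proof* We may assume $\Lambda>0$. Draw $T$ with probability $|c_T|/\Lambda$, then draw $f$ from $\pi_T$, and put
$$K=\Lambda\,\mathrm{sign}(c_T)\,\frac{(MT)_f}{\pi_T(f)}\,f .$$
Then $\mathrm EK=M\Delta$. Since $\|MT\|_2\le1$, the normalizing constant of $\pi_T$ is at most 2. Therefore
$$\pi_T(f)\ge\tfrac12\big((MT)_f^2+1/N\big)\ge|(MT)_f|/\sqrt N .$$
Together with (2), this gives $\|K\|_\infty\le\Lambda\sqrt N$ and $\mathrm EK^2\preceq2\Lambda^2I$.

For independent centered symmetric matrices $Y_i$ of order at most $N$, Tropp (2016, Theorem I) proves
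$$\Big(\mathrm E\big\|\textstyle\sum_iY_i\big\|_\infty^2\Big)^{1/2}\le\Big(c_N\big\|\sum_i\mathrm EY_i^2\big\|_\infty\Big)^{1/2}+c_N\Big(\mathrm E\max_i\|Y_i\|_\infty^2\Big)^{1/2},$$
where $c_N=O(\ln 2N)$. The mean $\bar K$ of $\ell$ independent copies of $K$ thus satisfies
$$\big(\mathrm E\|\bar K-M\Delta\|_\infty^2\big)^{1/2}\le\sqrt{2c_N\Lambda^2/\ell}+2c_N\Lambda\sqrt N/\ell .$$

Take $\ell=\lceil c\,\delta^{-1}(\Lambda^2/N+N)\ln^22N\rceil$ with $c\ge1$, and note that $\Lambda^2/N+N\ge2\Lambda$. The square of the right-hand side is then $O(\delta N/(c\ln2N))$. For a large absolute constant $c$, it is at most $16N^2/J=1/(h^2J)$. After $O(N)$ preparation, each copy costs two binary searches. □

The next lemma is the source of the exponent $1/3$.

**Lemma 3.5** (i) *Every $\Delta\in\mathbb E$ has an expansion of length at most $\sqrt k\,\|\Delta\|_1$.*

(ii) *If $\|R(\Theta)-R(\Gamma)\|_2^2\le N/F$, then $Z(\Theta)-Z(\Gamma)$ has an expansion of length at most $5N\sqrt F$.*

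*Both expansions can be computed in $N^{1+o(1)}k^{\omega-2}$ operations.*

*Proof* In block $j$, for an admissible vector $u$ and any vector $g$,
$$ug^T+gu^T=\sum_b2\sqrt{k_j}\,g_b\,T(u,b). \tag{8}$$
The length of this expansion is at most $2k_j|g|$, where $|g|$ is the Euclidean norm. Apply (8) with $u=e_a$ and $g=\frac12\Delta_je_a$, and sum over $a$. We obtain an expansion of $\Delta_j$ of length at most
$$k_j^{3/2}\|\Delta_j\|_F. \tag{9}$$
Since $\sum_jk_j\|\Delta_j\|_F\le\|\Delta\|_1$, this proves (i).

For (ii), put $R=R(\Gamma)$ and $E=R(\Theta)-R$. Write
$$R_j=\sum_{i\le r_j}\sigma_iu_iu_i^T+R_j',$$
where the $u_i$ are the eigenvectors of the snapshot. Then $\|R_j'\|_\infty\le\|R_j\|_F/\sqrt{r_j}$. Block $j$ of $Z(\Theta)-Z(\Gamma)=RE+ER+E^2$ equals
$$\sum_{i\le r_j}\sigma_i\big(u_i(E_ju_i)^T+(E_ju_i)u_i^T\big)\ +\ \big(R_j'E_j+E_jR_j'+E_j^2\big).$$

Expand the first part by (8). By the Cauchy–Schwarz inequality, its length is at most
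$$2k_j\sum_i\sigma_i|E_ju_i|\le2k_j\|R_j\|_F\|E_j\|_F .$$
By (9), the second part has an expansion of length at most
$$2\sqrt{k_j/r_j}\ k_j\|R_j\|_F\|E_j\|_F+k_j^{3/2}\|E_j\|_F^2 .$$

We have $1\le\sqrt{k_j/r_j}\le k^{(1-\rho)/2}=F$. Summing over the blocks, the total length is at most
$$4F\|R\|_2\|E\|_2+\sqrt k\,\|E\|_2^2\le4N\sqrt F+\frac{N\sqrt k}F\le5N\sqrt F .$$
The last inequality holds because $F^3\ge k$. The coefficients come from a constant number of blockwise matrix products. □

We can now define the estimates. After step 1, the hypothesis of Lemma 3.5(ii) holds.

- In step 2, $G=-MZ(\Gamma)-\bar K$, where $\bar K$ is drawn by Lemma 3.4 from the expansion of $Z(\Theta)-Z(\Gamma)$.
- In step 3, we add to this expansion the one that Lemma 3.5(i) gives for $Z(\Theta')-Z(\Theta)$. We then form $G'$ in the same way, with fresh randomness.

All lengths are $N^{O(1)}$, up to a constant factor. So all estimates and all exponents have norm $J^{O(1)}$, as Lemma 3.2 requires.

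## 4 Convergence analysis

We treat the game, the centering step and the initial phase in turn.

**Lemma 4.1** *For fixed $\delta$, the game algorithm returns $Z\succeq0$ with $\mathrm{tr}\,Z=N$ and $MZ\succeq-\delta I$ after an expected $N^{2+o(1)}(k^\gamma+k^{\omega-2})$ operations.*

*Proof* We follow the potential $\Psi=\Phi(\Theta)+\Phi(\Gamma)$ through one trial. Its initial value is $2N\ln N$.

*Averaging.* Suppose that step 1 averages. By Lemma 3.2, and since $N/F\ge1$ and $J\ge40$,
$$\|R^\circ(\Theta)-R^\circ(\Gamma)\|_2\ge\sqrt{N/F}-2/J\ge\tfrac12\sqrt{N/F}.$$
By Lemma 3.1(iii), $\Psi$ falls by at least $N/(4F)$. The sum $\Theta+\Gamma$ does not change.

*Steps 2 and 3.* Write
$$G=-MZ(\Theta)+\nu,\qquad G'=-MZ(\Theta')+\nu',\qquad d=\|Z(\Theta')-Z(\Theta)\|_1 .$$
Apply Lemma 3.1(i) at $\Theta'$ with $E=h(G'-G)$, and add Lemma 3.1(ii). This gives
$$\Phi(\Theta+hG')-\Phi(\Theta)\le h\langle Z^\circ(\Theta'),G'\rangle+\frac{Nh^2}2\|G'-G\|_\infty^2-\frac{\|Z^\circ(\Theta')-Z^\circ(\Theta)\|_1^2}{2N}.$$
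We bound the three terms separately.

Since $M$ is skew-adjoint, $\langle Z^\circ(\Theta'),MZ^\circ(\Theta')\rangle=0$. Also, $\nu'$ has mean zero given everything drawn before it. The expectation of the first term is therefore at most $hN\xi=\sqrt N/(2J)$.

Since $\|M\Delta\|_\infty\le\|M\Delta\|_2\le\|\Delta\|_1$ for all $\Delta$, the second term is at most
$$\frac{3d^2}{32N}+\frac{3N}2\big(\|h\nu\|_\infty^2+\|h\nu'\|_\infty^2\big).$$
By Lemma 3.4, the part containing $\nu$ and $\nu'$ has expectation at most $3N/J$.

Since $d^2\le2\|Z^\circ(\Theta')-Z^\circ(\Theta)\|_1^2+8\xi^2$, the third term is at most $-d^2/(4N)+8/J^2$.

Adding these bounds, we get
$$\mathrm E\Big[\Phi(\Theta+hG')-\Phi(\Theta)+\frac{d^2}{8N}\Big]\le\frac{4N}J .$$
Let $q$ be the number of averagings, and let $d_t$ and $\nu_t'$ refer to round $t$. Summing over the rounds,
$$\mathrm E\Big[\Psi_{\rm end}+\frac{qN}{4F}+\sum_t\frac{d_t^2}{8N}\Big]\le2N\ln N+4N. \tag{10}$$

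*The final potential.* At the end of the trial,
$$\Theta+\Gamma=-hJ\,M\bar Z+Y,\qquad Y=h\sum_t\nu_t' .$$
We always have $\Phi\ge N\lambda_{\max}$. By subadditivity of $\lambda_{\max}$,
$$\Psi_{\rm end}\ge NhJ\,\lambda_{\max}(-M\bar Z)-N\lambda_{\max}(-Y).$$
Apply Lemma 3.1(i) along the partial sums of the martingale $-Y$. It gives $\mathrm E\Phi(-Y)\le N\ln N+N/2$, and so $\mathrm E\lambda_{\max}(-Y)\le\ln N+\frac12$. Substituting in (10),
$$\mathrm E\Big[hJ\,\lambda_{\max}(-M\bar Z)+\frac q{4F}+\sum_t\frac{d_t^2}{8N^2}\Big]\le3\ln N+5. \tag{11}$$

All three terms are nonnegative. For the first, this follows from $\langle\bar Z,M\bar Z\rangle=0$ and $\bar Z\succ0$. By the choice of $J$, we obtain $\mathrm E\lambda_{\max}(-M\bar Z)\le\delta/2$. Markov's inequality shows that a trial succeeds with probability at least $1/2$.

*Cost.* By (11), $\mathrm Eq=\tilde O(F)$. By Lemma 3.3, the snapshots cost $N^{2+o(1)}F$ in expectation.

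The matrices $R$ and $Z$ and the expansions cost $J\cdot N^{1+o(1)}k^{\omega-2}=N^{2+o(1)}k^{\omega-2}$.

The expansions of round $t$ have length at most $5N\sqrt F+\sqrt k\,d_t$. By Lemma 3.4 and (11), the expected cost of sampling is
$$\tilde O\Big(JNF+\frac kN\,\mathrm E\sum_td_t^2\Big)=\tilde O(N^2F+kN).$$

Step 4 costs $\tilde O(N^2)$. The trials are independent, so the expected total is at most twice the expected cost of one trial. □

We return to the notation of the SDO problem.

**Lemma 4.2** *A centering step takes a point of $\mathcal N^+(\mu)$ to a point of $\mathcal N(\mu)$. It computes one Newton projector and uses an expected $N^{2+o(1)}(k^\gamma+k^{\omega-2})$ further operations.*

*Proof* We first check that $\|M\|\le1$. The blocks of $\mathbb E_2$ have weights $2k_j$ and $1$. By (4),
$$\|\mathcal G(z)-\mathcal G(0)\|_2^2=2\|z\|_2^2+\langle V,z\rangle^2/N^2\le6\|z\|_2^2 .$$
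The matrices $X(0)=-S(0)=(\mathrm{Id}-2\Pi)V$ have norm $\|V\|_2$. Hence $\|\mathcal G(0)\|_2^2\le20N+25\le45N$. Moreover, $\|I\|_2^2\le5N$ in $\mathbb E_2$, and $|\mathrm{tr}\,P|\le\sqrt{2N}\|P\|_2$. Therefore
$$\|B\|\le\sqrt6+\frac{\sqrt{90}+\sqrt{10}/20}{10}<4 .$$
Forming $M$ from $\Pi$ takes $O(N^2)$ operations, and the scaling takes $O(Nk)$. Lemma 4.1 with $\delta=1/800$ now gives the cost.

Let $(X^*,S^*)$ be the scaled central pair at level $\mu$, so that $X^*S^*=I$. Put $z^*=X^*+S^*$. Since $X^*-V$ lies in the range of $\Pi$ and $S^*-V$ in its kernel, we have $X(z^*)=X^*$ and $S(z^*)=S^*$. By (6), $\langle V,z^*\rangle=N+\|V\|_2^2$. Thus $\mathcal G(z^*)\succeq0$, and (4) gives $\mathrm{tr}\,z^*\le10N$.

It follows that $P^*=(z^*,10N-\mathrm{tr}\,z^*)$ is positive semidefinite and $BP^*\succeq\frac1{20}I$.

The output of the game satisfies $BP\succeq-\frac1{200}I$ and $B^*Q\preceq\frac1{200}I$. Hence
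$$\frac{\mathrm{tr}\,Q}{20}\le\langle Q,BP^*\rangle=\langle B^*Q,P^*\rangle\le\frac{10N}{200}.$$
So $\mathrm{tr}\,Q\le N$ and $\mathrm{tr}\,P\ge4N$. Step 3 multiplies $P$ by at most $5/2$, and (7) gives
$$\mathcal G(z)\succeq-\Big(\frac1{20}+\frac1{80}\Big)I=-\frac1{16}I. \tag{12}$$

The new scaled pair is $X^+=\frac34X(z)+\frac14V$ and $S^+=\frac34S(z)+\frac14V$. By (4) and (12),
$$\begin{pmatrix}X^+&\frac34I\\ \frac34I&S^+\end{pmatrix}\succeq\Big(\frac18-\frac3{64}\Big)I\succ0 .$$
Thus $X^+,S^+\succ0$, and the Schur complement gives $\lambda_{\min}(X^+S^+)\ge9/16$. By (6) and the last block of (12),
$$\langle X^+,S^+\rangle=\frac34\big(\langle V,z\rangle-\|V\|_2^2\big)+\frac14\|V\|_2^2\le\frac34\cdot\frac{17}{16}N+N<2N .$$
Undoing the scaling multiplies both quantities by $\mu$. □

**Lemma 4.3** *Step 1 of the wide neighborhood algorithm is well defined and takes $O(L)$ centering steps. After step 2, the pair lies in $\mathcal N^+(\mu)$ for the original cost matrix.*

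*Proof* We show by induction that, whenever the loop condition is tested, $(X,S)\in\mathcal N(\mu)$ for the cost $C+\theta D$. This holds initially, because then $\lambda_{\min}(XS)\ge\mu$ and $\langle X,S\rangle=2N\mu$.

Assume that it holds for some $\theta\le\mu$. The pair $(X^0,S^0+\theta D)$ is feasible for the same cost, so $\langle X-X^0,S-S^0-\theta D\rangle=0$. This gives
$$\langle X,S^0\rangle\le\langle X,S\rangle+\langle X^0,S^0+\theta D\rangle\le4N\mu. \tag{13}$$
The pair $(X,(S+S^0)/2)$ is feasible for $C+\frac\theta2D$. Its gap is at most $3N\mu$, and the eigenvalues of its product are at least $\mu/4$. Lemma 4.2 therefore applies and completes the induction.

By (13), $X\preceq4N\mu(S^0)^{-1}$. Consequently
$$S\succeq\frac\mu2X^{-1}\succeq\frac{S^0}{8N}\succeq\frac{\lambda_0}{8N}D .$$
When the loop ends, this gives $S-\theta D\succeq S/2$. Hence $(X,S-\theta D)\in\mathcal N^+(\mu)$ for the cost $C$.

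The loop runs $\lceil\log_2(16\langle X^0,S^0\rangle/\lambda_0)\rceil$ times. Let $\kappa$ be the ratio $\mathrm{Tr}(X^0S^0)/\lambda_{\min}(X^0S^0)$ for the data before division by the $k_j$. Then $k\le n\le\kappa\le2^L$, and $\langle X^0,S^0\rangle/\lambda_0\le k\kappa\le4^L$. □

We can now state the main result.

**Theorem 4.1** *Consider an SDO problem with arbitrary block orders, linearly independent constraints and a given strictly feasible primal–dual point. Let $L$ be as in (3), and let $\gamma=\max\{1/3,(1-\alpha)/2\}$. The wide neighborhood algorithm returns a strictly feasible primal–dual point with duality gap at most $\varepsilon$. It computes $O(L)$ Newton projectors and uses an expected*
$$N^{2+o(1)}\big(k^\gamma+k^{\omega-2}\big)L$$
*further operations in exact real arithmetic.*

*Proof* By Lemmas 4.2 and 4.3 and the inclusion $\mathcal N(\mu)\subseteq\mathcal N^+(\mu/2)$, every centering step receives an admissible input. After $i$ halvings of $\mu$ in step 3, the centered pair has gap at most $2^{1-i}\langle X^0,S^0\rangle$. This is at most $\varepsilon$ once $i\ge L$. So there are $O(L)$ centering steps, and Lemma 4.2 bounds their cost. The vector $y$ is recovered from $S$ with the last matrix $(\hat{\mathcal A}\hat{\mathcal A}^*)^{-1}$. □

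**Corollary 1** *Under the assumptions of Theorem 4.1, the expected total number of operations is*
$$\big(N^\omega+N^2k^\gamma\big)N^{o(1)}L\le\big(N^\omega+N^{2.17}\big)N^{o(1)}L .$$
*Under (1), the exponent $2.17$ can be replaced by $13/6$, and the total is at most $N^{9/4+o(1)}L$.*

*Proof* We have $m\le N$ and $k\le\sqrt N$. Scaling the $A_i$ costs $N^{2+o(1)}k^{\omega-2}\le N^{\omega+o(1)}$. Formula (5) then needs a constant number of products and one positive definite inversion, all of order at most $N$. Finally, $\alpha>0.32$ gives $\gamma<0.34$, and (1) gives $\gamma=1/3$. □

Since the work between Newton matrices has exponent less than $9/4$, a faster inversion speeds up the whole algorithm.

**Corollary 2** *Assume (1) and the hypotheses of Theorem 4.1. Let the $A_i$ be given by their nonzero entries, $\mathrm{nnz}(A)$ in total. Then the problem can be solved in an expected*
$$N^{2+o(1)}\big(\mathrm{nnz}(A)+Nk^{1/4}\big)^{1/5}L$$
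*exact operations. If $\mathrm{nnz}(A)\le N^{9/8}$, this is at most $N^{2.225+o(1)}L$.*

*Proof* Put $\varphi=\mathrm{nnz}(A)+Nk^{1/4}$. If $\varphi>N^{5/4}$, the claim follows from Corollary 1. So assume $\varphi\le N^{5/4}$. Each of $\hat{\mathcal A}$, $\hat{\mathcal A}^*$ and $\hat{\mathcal A}\hat{\mathcal A}^*$ can be applied to a vector in $\varphi N^{o(1)}$ operations.

We use the Las Vegas algorithm of Eberly et al. (2007, Sect. 4). For a nonsingular matrix of order $st$ and blocking factor $s$, it computes the inverse with an expected $O(st^2)$ products of the matrix or its transpose with a vector, and $\tilde O(s^{\omega+o(1)}t^2+s^2t^3)$ further field operations.

Take $t=\lceil N\varphi^{-4/5}\rceil$ and $s=\lceil N/t\rceil$, and pad $\hat{\mathcal A}\hat{\mathcal A}^*$ with an identity matrix to order $st$. The inversion costs
$$\big(tN\varphi+N^{9/4}t^{-1/4}\big)N^{o(1)}=N^{2+o(1)}\varphi^{1/5}.$$
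Another $O(N)$ applications of $\hat{\mathcal A}^*$ give $\Pi$. The remaining cost in Theorem 4.1 is no larger, since $k^{1/3}\le N^{1/6}\le\varphi^{1/5}$. The last assertion follows from $Nk^{1/4}\le N^{9/8}$. □

For example, the Lovász theta number of a graph on $n$ vertices is the maximum of $\mathbf 1^TX\mathbf 1$ subject to $\mathrm{Tr}X=1$, $X_{ab}=0$ on the edges, and $X\succeq0$. Here $N=n^2$ and $\mathrm{nnz}(A)\le n^2$. The pair $X^0=I/n$, $S^0=2nI-\mathbf 1\mathbf 1^T$ is strictly feasible, with $\lambda_{\min}(X^0S^0)=1$ and $\mathrm{Tr}(X^0S^0)<2n$. Under (1), Corollary 2 computes the theta number to additive error $\varepsilon\le1/2$ in an expected $n^{4.45+o(1)}\log(n/\varepsilon)$ exact operations.

## 5 Concluding remarks

A return to the wide neighborhood needs only constant spectral accuracy in a frozen scaling. For every block structure, this accuracy can be reached at a cost below the best known cost of inverting a dense matrix of order $N$.

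Three questions remain open. The first is whether the factor $k^{1/3}$ can be removed, which would give $N^{\omega+o(1)}L$ for every value of $\omega$. The second is whether the explicit projector can be avoided when $m\ll N$; for one dense block in that regime, the bounds of Song and Zhang (2026) are better than ours. The third is bit complexity, which we have not analyzed. In particular, the inversion used in Corollary 2 is an exact algebraic procedure, and we make no claim about its numerical stability.
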